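# Learning the Best Rationalization Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the best rationalization principle can emerge among agents who know nothing about their co-players' payoffs. The agents follow fictitious play in a finite game with observed actions, except that they shrink the log-odds of strategy frequencies by a random factor and add Gaussian noise. Suppose that the distribution function of the factor is doubling and has no atom at zero, and that either payoffs are generic or best replies are computed with a positive tolerance. With two players, almost surely, each prudently rationalizable strategy keeps a frequency bounded away from zero, and every other strategy vanishes at a rate whose order depends only on the step at which it is eliminated. For a uniform factor these orders are $1/t$, $1/\log t$, $1/\log\log t$, and so on. Read as a non-standard probability, the sequence of frequencies *c-strongly believes* (De Vito 2025) every step of the procedure. The condition on the factor is also necessary. The results extend to any number of players if a profile of co-players' strategies is weighted by its rarest component. With product weights and generic payoffs, the surviving paths are exactly the prudently rationalizable ones.

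## 1 Introduction

The *best rationalization principle* (Battigalli 1996) describes how a player reacts to a surprise: he explains it by the most sophisticated behavior of the co-players that could have produced it. Combined with caution, it leads to *prudent rationalizability* (Heifetz et al. 2021). De Vito (2025) makes this connection precise. He represents beliefs by non-standard probabilities and requires *c-strong belief* in each step of the procedure, so that a strategy discarded early is infinitely less likely than one discarded later. The resulting reduced strategies are those of iterated admissibility (see also Meier and Schipper 2024).

We ask where such beliefs could come from. They seem to call for knowledge of the co-players' payoffs and for long chains of reasoning, and the theory of learning has offered them limited support. Weakly dominated strategies can survive evolutionary selection (Samuelson 1993). Kuzmics (2011) characterizes the stochastic best-reply dynamics that perform one round of weak dominance, and the dynamics of Laraki and Mertikopoulos (2013) perform one such round followed by iterated strict dominance. Further rounds are obtained by Marx (1999), conditional on convergence, and by Bernergård and Mohlin (2019), under sufficient conditions on the game. Clark et al. (2022) show that patient Bayesian learning supports neither iterated weak dominance nor forward induction in general. None of these papers shows that the survivors are *exactly* the iteratively admissible strategies, or that play reproduces the *order* in which the others are discarded. That order is the content of the best rationalization principle.

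Our starting point is that a hyperreal number is represented by a sequence of real numbers. The frequencies generated by a learning process therefore form a non-standard probability, and we can ask whether it satisfies c-strong belief. The process we study is fictitious play (Brown 1951) with the following perception of frequencies:
$$\text{perceived log-odds}=\gamma\cdot\text{observed log-odds}+\text{Gaussian noise}.$$
The factor $\gamma\in[0,1]$ is random, with distribution function $F$. An agent uses only his own payoffs. The parameters depend neither on the date nor on the game, and the perturbation can be arbitrarily small.

Our main results are two. Theorem 1 determines the almost sure order of magnitude of the frequency of every strategy. It assumes that $F(0)=0$, that $F$ is doubling, and that either the game satisfies a generic regularity condition or agents best reply with a positive tolerance. With two players, a strategy persists if and only if it is prudently rationalizable, and the frequencies c-strongly believe every step of the procedure. The same holds with more players if agents weight a profile by its rarest component. Theorem 2 is a converse: if $F$ violates either condition, the process almost surely fails to select the prudently rationalizable strategies in a single $4\times4$ game.

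The mechanism is easy to describe. Inadmissible strategies are never chosen, so their frequency is of order $1/t$. An agent with $\gamma$ near $1/\log t$ cannot tell such a frequency from a large one. He behaves like a cautious player with no theory of his co-players. An agent with $\gamma$ near $1/\log\log t$ discounts the inadmissible strategies but cannot tell the others apart, so he behaves as if he had taken one more step of reasoning. Agents of the second kind become infinitely more common than those of the first, and the pattern repeats.

We add three complements. Theorem 3 treats, for generic payoffs, product weights and anonymous data on paths. Theorem 4 obtains polynomial rates from a different distortion of frequencies. Proposition 1 describes prudent rationalizability by a single fixed-point equation.

*Organization*. Section 2 collects mathematical conventions, and Section 3 describes games and beliefs. Section 4 defines the learning process. Section 5 associates an elimination procedure with each kind of data that agents may use. The results are stated in Section 6 and proved in the Appendix.

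## 2 Preliminaries

For non-negative sequences, $f\lesssim g$ means that $f(t)\le Cg(t)$ for some constant $C$ and all large $t$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the game, the parameters and the sample path. A sequence **persists** if its lower limit is positive, and **vanishes** if it tends to zero. Operations on vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $1_E$ is the indicator of $E$.

The hyperreal field consists of real sequences modulo a free ultrafilter on $\mathbb N$. A vanishing sequence represents an infinitesimal, whichever ultrafilter is used.

We use Lévy's extension of the Borel–Cantelli lemmas (Williams 1991, Theorem 12.15) in the following form. If the events $A_t$ are adapted to a filtration $(\mathcal F_t)$, then almost surely
$$1+\sum_{\tau\le t}1_{A_\tau}\asymp 1+\sum_{\tau\le t}\Pr(A_\tau\mid\mathcal F_{\tau-1}).\tag{2.1}$$

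## 3 Framework

### 3.1 Finite Games with Observed Actions

Fix a finite multistage game $G$ with observed actions and no chance moves. It has a set $I$ of at least two players, non-terminal histories $H$, **paths** $Z$, and utilities $u_i:Z\to\mathbb R$.

Strategies are always *reduced*: $s_i\in S_i$ specifies an action $s_i(h)$ at each history in the set $H_i(s_i)$ of non-terminal histories that it allows. Let $S_i(h)$ be the set of strategies that allow $h$, and $S_i(h,a)$ the set of those that also choose $a$ at $h$. Let $\zeta:S\to Z$ be the path function, $U_i:=u_i\circ\zeta$, and $Z(s_i)$ the set of paths that $s_i$ allows. For every profile $s$,
$$\bigcap_{i\in I}Z(s_i)=\{\zeta(s)\}.\tag{3.1}$$

A **weight** for $i$ is a nonzero vector $\nu\in\mathbb R_+^{S_{-i}}$. Let $\mathrm{BR}_i(\nu)$ be the set of maximizers in $S_i$ of $U_i(s_i,\nu):=\sum_{s_{-i}}\nu(s_{-i})U_i(s_i,s_{-i})$. Say that $s_i$ is **justified on** a nonempty set $E\subseteq S_{-i}$ if it is a best reply to a weight whose support is exactly $E$.

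*Pearce's lemma* (Pearce 1984, Lemma 4) states that, in a finite game, a strategy is a best reply to some full-support belief if and only if no mixed strategy weakly dominates it.

**Definition 1.** (i) $G$ is **regular** if, whenever $s_i$ is justified on $E$, the weights that justify it on $E$ have nonempty interior in $\mathbb R^E$.

(ii) $G$ is **generic** if, whenever $s_i$ is justified on $E$, there is a weight $\nu$ with support $E$ such that $\zeta(r_i,s_{-i})=\zeta(s_i,s_{-i})$ for all $r_i\in \mathrm{BR}_i(\nu)$ and $s_{-i}\in E$.

A generic game is regular, because the best replies to weights near $\nu$ belong to $\mathrm{BR}_i(\nu)$. Lemma 3 in the Appendix shows that, on any tree, the game is generic for all utilities outside a closed null set.

### 3.2 Conditional Beliefs

A non-standard probability $\mu$ on $S_{-i}$ with full support yields, by conditioning on the sets $S_{-i}(h)$, a **conditional non-standard probability system** (CNPS). Following De Vito (2025), an event $E$ is **c-strongly believed** if
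$$\frac{\mu(S_{-i}\setminus E\mid S_{-i}(h))}{\mu(s_{-i}\mid S_{-i}(h))}$$
is infinitesimal for all $h\in H$ and $s_{-i}\in E\cap S_{-i}(h)$.

**Remark 1.** A sequence $(\mu^t)$ of ordinary full-support probabilities represents such a $\mu$. If $\mu^t(S_{-i}\setminus E)/\mu^t(s_{-i})\to0$ for all $s_{-i}\in E$, then $E$ is c-strongly believed, since conditioning can only lower these ratios.

Let $S^0:=S$. Let $S_i^{m+1}$ consist of the strategies in $S_i^m$ that are not weakly dominated on $S^m_{-i}$ by a mixture over $S_i^m$, and let $S^\infty:=\bigcap_mS^m$. Equivalently, $s_i\in S_i^{m+1}$ if and only if $s_i$ is optimal, at every history it allows, under a CNPS that c-strongly believes $S^0_{-i},\dots,S^m_{-i}$. This is Theorem 1 of De Vito (2025), in the version for reduced strategies given at the end of his Section 6. We therefore call the strategies in $S_i^\infty$ **prudently rationalizable**. Our proofs use only the definition by dominance.

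## 4 Attenuated Fictitious Play

Each role $i$ has a population. At date $0$ it consists of finitely many **founders**, with at least one for every strategy. At each later date one agent joins each population, chooses a strategy, and keeps it. Let $N_i^t(s_i)$ be the number of agents who use $s_i$ at date $t$, and $x_i^t(s_i)$ their **share**. The frequency of a path is its probability under $\bigotimes_i x_i^t$.

**Definition 2.** A **record** assigns to every $i$ and $s_{-i}$ an expression $y_i(s_{-i})$ built from the shares $x_j(r_j)$, $j\ne i$, by finitely many sums, products, quotients and minima.

Three records are of interest.

- The **product record** is $y_i(s_{-i})=\prod_{j\ne i}x_j(s_j)$.
- The **overlap record** is $y_i(s_{-i})=\min_{j\ne i}x_j(s_j)$. This is the largest probability that $s_{-i}$ can have under a correlated distribution with the observed marginals.
- The **anonymous record** is
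$$y_i(s_{-i})=\prod_{j\ne i}\ \prod_{h\in H_j(s_j)}\frac{x_j(S_j(h,s_j(h)))}{x_j(S_j(h))}.$$

With two players, the first two coincide and are the usual record of fictitious play.

**Remark 2.** These records can be compiled from paths. Suppose that at every date each profile of agents plays once. Since the founders use all strategies, an agent who plays $s_j$ is seen on exactly the paths in $Z(s_j)$, and this set determines $s_j$. Paths labeled with the participants' names thus reveal the shares. The anonymous record needs no names: each of its factors is the frequency of an action among the matches that reach a history.

Fix a distribution function $F$ of a random variable in $[0,1]$, a noise level $\sigma>0$, and a **tolerance** $\eta\ge0$. For a strictly positive weight $\mu$, let
$$\mathrm{BR}_i^\eta(\mu):=\bigcup\{\mathrm{BR}_i(\nu):e^{-\eta}\mu\le\nu\le e^\eta\mu\}.$$

**Definition 3.** Under **attenuated fictitious play**, the agent who enters role $i$ at date $t+1$ evaluates the record at $x^t$, obtaining a vector $y_i^t$. He draws $\gamma\sim F$ and $\xi\sim N(0,\sigma^2\mathrm{Id})$ in $\mathbb R^{S_{-i}}$, and forms the weight
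$$\mu=e^{\xi}\,(y_i^t)^\gamma.\tag{4.1}$$
He then chooses uniformly from $\mathrm{BR}_i^\eta(\mu)$. All draws are independent.

We write $P_i(s_i\mid x)$ for the probability that he chooses $s_i$ when the shares are $x$. The case $\eta=0$ is that of exact best replies. We need $\eta>0$ only in irregular games, where a strategy may be optimal for a null set of beliefs.

The ingredients of (4.1) are familiar. Random perturbations of fictitious play go back to Fudenberg and Kreps (1993). Distortions that are linear in log-odds are a standard model of frequency judgments (Zhang and Maloney 2012), and Friedman (2022) studies equilibria with noisy beliefs, including noise in log-odds. What matters here is the behavior of $F$ near zero. Our condition is:
$$F(0)=0,\ \text{ and there is }D<\infty\text{ such that }F(2r)\le DF(r)\text{ for all }r>0.\tag{D}$$

Condition (D) holds if $\gamma$ is uniform with probability $\delta>0$ and equals $1$ otherwise. For small $\delta,\sigma,\eta$ and the product record, this is a small perturbation of classical fictitious play. The condition fails if $\gamma$ is bounded away from zero.

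## 5 Solution Procedure

Every record has an associated elimination procedure. Informally, we give the eliminated strategies infinitesimal shares, with one order of magnitude for each step, and read off which profiles the record makes infinitely more likely than others.

Order $\mathbb Z^m$ lexicographically, so that its unit vectors satisfy $\mathbf e_0>\dots>\mathbf e_{m-1}>0$. Larger vectors will stand for rarer events.

**Definition 4.** Fix a record.

**(Step 0)** Let $R^0:=S$.

**(Step $m+1$)** Given $R^0\supseteq\dots\supseteq R^m$, give the share $x_j(s_j)$ the **order** $v^m=\mathbf e_l$ if $s_j\in R_j^l\setminus R_j^{l+1}$ with $l<m$, and the order $v^m=0$ if $s_j\in R_j^m$. Extend $v^m$ to expressions by
$$v^m(fg)=v^m(f)+v^m(g),\qquad v^m(f/g)=v^m(f)-v^m(g),$$
$$v^m(f+g)=\min\{v^m(f),v^m(g)\},\qquad v^m(\min\{f,g\})=\max\{v^m(f),v^m(g)\}.$$
Let $\mathcal E_i^m$ be the chain of nonempty sets of the form $\{s_{-i}:v^m(y_i(s_{-i}))\le c\}$, with $c\in\mathbb Z^m$. Let $R_i^{m+1}$ be the set of strategies that are justified on every $E\in\mathcal E_i^m$.

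Let $R^\infty:=\bigcap_mR^m$. The **degree** of $s_i$ is $k(s_i):=\sup\{m:s_i\in R_i^m\}$.

Deleting the last coordinate is additive and weakly preserves the order, so it maps $v^{m+1}$ to $v^m$. Hence $\mathcal E_i^m\subseteq\mathcal E_i^{m+1}$, and the sets $R^m$ decrease, as the recursion requires. They are nonempty by Lemma 1 in the Appendix. Note that $\mathcal E_i^0=\{S_{-i}\}$.

We will see that the overlap record gives $R^m=S^m$. With three or more players, the product record applies best rationalization to each co-player separately, in the spirit of the independent version of the principle in Battigalli (1996). This can change the surviving strategies. Suppose that players 1 and 2 each have two actions, one of them strictly dominated, and that player 3 bets either that exactly one of them errs or that both do. Both bets are prudently rationalizable, but only the first belongs to $R_3^2$.

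## 6 Results

Define
$$p(q):=F\!\left(\frac1{\log(e/q)}\right)\ \ (0<q\le1),\qquad \epsilon_0(t):=\frac1t,\qquad\epsilon_{m+1}(t):=p(\epsilon_m(t)),\qquad\epsilon_\infty(t):=1.$$
Under (D), each $\epsilon_m$ with $m<\infty$ vanishes, and it does so faster than every power of $\epsilon_{m+1}$. If $F(r)$ is of order $r$ near zero, then $\epsilon_m(t)$ is of the order of the reciprocal of the $m$-fold iterated logarithm of $t$.

**Theorem 1.** *Assume (D), and assume that $\eta>0$ or that $G$ is regular. For every record and every population of founders, the following hold almost surely.*

*(i) For every $i$ and $s_i$,*
$$x_i^t(s_i)\asymp\epsilon_{k(s_i)}(t).$$

*(ii) For every $i$ and $m$, the CNPS represented by $(\bigotimes_{j\ne i}x_j^t)_t$ c-strongly believes $R^m_{-i}$.*

*Moreover, for the overlap record, $R^m=S^m$ for all $m$. In that case the shares of the prudently rationalizable strategies persist, and all other shares vanish.*

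By (ii), the best rationalization principle becomes a true description of the population. Conditional on any history $h$, the distribution of the co-players' strategies concentrates on $R^m_{-i}$ for every $m$ such that $R^m_{-i}$ meets $S_{-i}(h)$.

For an illustration, let Ann choose between *Out*, which gives both players $2$, and a Battle of the Sexes with payoffs $(3,1)$ at $(T,L)$, $(1,3)$ at $(B,R)$, and zero otherwise. The game is regular and the three records coincide. The strategies $B$, $R$ and *Out* have degrees $0$, $1$ and $2$. For uniform $\gamma$ their shares are of order $1/t$, $1/\log t$ and $1/\log\log t$. Play converges to the forward-induction path, however heavily the founders favor the equilibrium $(\textit{Out},R)$.

Condition (D) cannot be weakened. Let $G_\eta$ be the following static game, where $\beta:=e^{1+2\eta}$.

| | $c_1$ | $c_2$ | $c_3$ | $d$ |
|---|---|---|---|---|
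| $a$ | $0,\,0$ | $0,\,0$ | $0,\,0$ | $0,\,-1$ |
| $b_1$ | $-1,\,1$ | $-1,\,0$ | $-1,\,0$ | $1,\,-1$ |
| $b_2$ | $-1-\beta,\,0$ | $-1-\beta,\,1$ | $-1-\beta,\,0$ | $2,\,-1$ |
| $b_3$ | $-1,\,0$ | $-1,\,0$ | $-1,\,1$ | $-1,\,-1$ |

Call a sample path **exact** if the shares of the prudently rationalizable strategies persist and all other shares vanish.

**Theorem 2.** *Fix $\sigma>0$, $\eta\ge0$ and the overlap record. The following are equivalent.*

*(a) $F$ satisfies (D).*

*(b) In every regular game, for every population of founders, almost every sample path is exact.*

*(c) In $G_\eta$, for some population of founders, exact sample paths have positive probability.*

We turn to the other two records. With generic payoffs, the difference between the product and overlap records has no effect on which paths survive.

**Theorem 3.** *Assume (D), and let $G$ be generic and $\eta\ge0$. For every population of founders, the following hold almost surely.*

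*(i) With the product record, the frequencies of the paths in $\zeta(S^\infty)$ persist, and those of all other paths vanish.*

*(ii) With the anonymous record, the frequencies of the paths in $\zeta(S^\infty)$ persist. If also $G$ has perfect information and each $u_i$ is injective, the frequency of the backward induction path tends to one.*

Iterated logarithms grow very slowly, but the slowness comes from the particular distortion (4.1). Suppose instead that an agent treats all frequencies above a random threshold alike.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and the overlap record, and assume that $\eta>0$ or that $G$ is regular. Replace (4.1) by $\mu=e^\xi\min\{y_i^t,\theta\}$, where $\theta$ is drawn independently with $\Pr(\theta\le q)=q^\alpha$ on $[0,1]$. For every population of founders, almost surely,*
$$x_i^t(s_i)\asymp t^{-\alpha^m}\ \text{ if }s_i\in S_i^m\setminus S_i^{m+1},\qquad x_i^t(s_i)\asymp1\ \text{ if }s_i\in S_i^\infty.$$

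The argument also applies to steady states in which a small fraction of the agents play arbitrarily. We return to Definition 3 and write $P(x):=(P_i(\cdot\mid x))_{i\in I}$.

**Proposition 1.** *Under the assumptions of Theorem 1, fix a record and full-support shares $\bar x$. For every $t\ge1$, the equation $x=(1-1/t)P(x)+\bar x/t$ has a solution. Every sequence $(x^t)$ of solutions satisfies (i) and (ii) of Theorem 1.*

For the overlap record, such a sequence represents a non-standard fixed point whose standard part has support $S^\infty$. The equation that defines it makes no reference to steps of reasoning.

Two limitations should be noted. First, we do not claim that the shares converge, or that they approach an equilibrium. Second, agents see population statistics, which are more informative than one realized path per period. When those statistics are anonymous, Theorem 1 still identifies the survivors, but outside perfect-information games Theorem 3 gives only an inclusion between $\zeta(S^\infty)$ and the surviving paths.

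## Appendix: Proofs

The first two lemmas mix justifying beliefs with rapidly decreasing coefficients. This device is standard in the study of admissibility; see Brandenburger et al. (2008) and Lemma 1 in De Vito (2025). The additional point in Lemma 2(ii) is that one open set works for all $\lambda$ at once.

**Lemma 1.** *Let $E_0\supseteq\dots\supseteq E_n$ be nonempty subsets of $S_{-i}$, and let $\nu$ be a weight with support contained in $E_n$. Some $s_i\in \mathrm{BR}_i(\nu)$ is justified on every $E_l$.*

**Proof.** Let $s_i$ maximize lexicographically the payoffs against $\nu,1_{E_n},\dots,1_{E_0}$. For small $\delta>0$ it is a best reply to $\nu+\delta1_{E_n}+\dots+\delta^{n-l+1}1_{E_l}$, whose support is $E_l$. ∎

Given a chain $S_{-i}=E_0\supsetneq\dots\supsetneq E_n\neq\emptyset$, put $E_{n+1}:=\emptyset$. Call a vector $\lambda$ **adapted** to the chain if it takes a constant value $\lambda_l$ on each $E_l\setminus E_{l+1}$, with $0<\lambda_0\le\dots\le\lambda_n$.

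**Lemma 2.** *(i) Suppose that $s_i$ is not justified on the nonempty set $E\subsetneq S_{-i}$. There is $K\ge1$ such that, for every $\xi$ and every strictly positive $w$ with $s_i\in \mathrm{BR}_i^\eta(e^\xi w)$,*
$$\min_Ew\le e^W\max_{S_{-i}\setminus E}w,\qquad\text{where }W:=K+2\|\xi\|.$$

*(ii) Suppose that $\eta>0$ or that $G$ is regular, and that $s_i$ is justified on every set of a chain as above. There is a nonempty open set $O\subseteq\mathbb R^{S_{-i}}$ such that $s_i\in \mathrm{BR}_i^\eta(e^\xi\lambda)$ for every $\xi\in O$ and every adapted $\lambda$.*

**Proof.** (i) By Pearce's lemma, some mixture has a payoff advantage $\Delta\in\mathbb R^{S_{-i}}$ over $s_i$ that is non-negative on $E$ and positive at some $s^*\in E$. If $s_i\in \mathrm{BR}_i(\nu)$, then
$$0\ge\sum_s\Delta(s)\nu(s)\ge\Delta(s^*)\nu(s^*)-\Big(\sum_s|\Delta(s)|\Big)\max_{S_{-i}\setminus E}\nu .$$
Apply this to a weight $\nu$ with $\|\log\nu-\log w\|\le\eta+\|\xi\|$.

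(ii) Let $\nu_l$ justify $s_i$ on $E_l$, and put $w:=\sum_l\delta^{n-l}\nu_l$ with $0<\delta<1$.

Suppose that $\eta>0$. The strategy $s_i$ is a best reply to $\nu:=\sum_l\lambda_l\delta^{n-l}\nu_l$. On $E_k\setminus E_{k+1}$, both $\nu$ and $w\lambda$ lie between
$$\lambda_k\delta^{n-k}\nu_k\qquad\text{and}\qquad\lambda_k\delta^{n-k}\Big(\nu_k+\delta\sum_{l<k}\nu_l\Big).$$
So we can fix $\delta$ such that $\|\log\nu-\log(w\lambda)\|\le\eta/2$ for all adapted $\lambda$. Take $O:=\{\xi:\|\xi-\log w\|<\eta/2\}$.

Suppose instead that $G$ is regular. Let $C_l\subseteq\mathbb R^{E_l}$ be the cone of weights that justify $s_i$ on $E_l$, and choose $\nu_l$ in its interior. Then
$$w1_{E_l}=\delta^{n-l}\Big(\nu_l+\sum_{k<l}\delta^{l-k}\nu_k1_{E_l}\Big)+\sum_{k>l}\delta^{n-k}\nu_k .$$
For small $\delta$ the first term is interior to $C_l$. Translation by the second term maps $C_l$ into itself, so $w1_{E_l}$ is interior as well. Thus the set $O$ of all $\xi$ such that $e^\xi1_{E_l}$ is interior to $C_l$ for every $l$ is open and nonempty. For $\xi\in O$ and adapted $\lambda$, the weight $e^\xi\lambda$ is a non-negative combination of the weights $e^\xi1_{E_l}$. Hence $s_i$ is a best reply to it. ∎

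**Proof of Theorem 1.** By (2.1), almost surely, for all $i$ and $s_i$,
$$t\,x_i^t(s_i)\asymp N_i^t(s_i)\asymp1+\sum_{\tau<t}P_i(s_i\mid x^\tau).\tag{A.1}$$
Fix a sample path on which this holds. All probabilities below refer to the draws of one entrant at given shares.

*Step 1: the scales.* Put $\kappa:=\log_2D$ and $L_m:=\log(e/\epsilon_m)$, so that $\epsilon_{m+1}=F(1/L_m)$. Iterating (D) gives
$$F(ar)\le Da^\kappa F(r)\qquad(a\ge1,\ r>0).\tag{A.2}$$
In particular $1=F(1)\le DL_m^\kappa\epsilon_{m+1}$. Also $F(r)\to F(0)=0$ as $r\downarrow0$. It follows that
$$L_m\to\infty,\qquad L_{m+1}=O(\log L_m)=o(L_m).\tag{A.3}$$

If $a\ge1$ and $aq\le1$, then $\log(e/q)\le(1+\log a)\log(e/(aq))$. So (A.2) gives a constant $C$ with
$$p(aq)\le Ca^{1/2}p(q),\qquad\text{and in particular}\qquad p(q)\ge q^{1/2}/C.\tag{A.4}$$
By induction on $m\ge1$, we get $1\le\epsilon_m(\tau)/\epsilon_m(t)\le C_m(t/\tau)^{1/2}$ for $1\le\tau\le t$. Hence $1+\sum_{1\le\tau<t}\epsilon_m(\tau)\asymp t\epsilon_m(t)$. By (A.1), for $m\geq 1$, *an upper or lower bound of order $\epsilon_m$ on $P_i(s_i\mid x^t)$ implies the same bound on $x_i^t(s_i)$.*

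*Step 2: the induction.* Let $q_t^m:=\min\{x_j^t(s_j):j\in I,\ s_j\in R_j^m\}$. We prove that, for every $m$,
$$q_t^m\gtrsim\epsilon_m,\qquad\text{and}\qquad x_j^t(s_j)\asymp\epsilon_{k(s_j)}\ \text{ whenever }k(s_j)<m.\tag{$\mathrm H_m$}$$
The presence of the founders gives $(\mathrm H_0)$. Assume $(\mathrm H_m)$.

For $v\in\mathbb Z^m$ write $v\cdot L:=\sum_{l<m}v_lL_l$. If $m\ge1$ and $v<v'$, then (A.3) gives
$$(v'-v)\cdot L\ge(1-o(1))L_{m-1}.\tag{A.5}$$
We claim that every expression $f$ satisfies
$$-\log f(x^t)=v^m(f)\cdot L+O\big(\log(e/q_t^m)\big).\tag{A.6}$$
For a single share this follows from $(\mathrm H_m)$. The property passes to products and quotients by addition and subtraction. It passes to minima by (A.5). It passes to sums by (A.5) and the inequalities $\max\{f,g\}\le f+g\le2\max\{f,g\}$. This proves the claim.

Put $\lambda^t(s_{-i}):=\exp(-v^m(y_i(s_{-i}))\cdot L)$. For large $t$ this vector is adapted to $\mathcal E_i^m$, and $\|\log y_i^t-\log\lambda^t\|\le C'\log(e/q_t^m)$ for a constant $C'$.

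Let $s_i\in R_i^{m+1}$. Take $O$ from Lemma 2(ii), and an open ball in $O$ with center $\xi_0$ and radius $2\rho$. Suppose that $\|\xi-\xi_0\|<\rho$ and $\gamma\le\rho/(C'\log(e/q_t^m))$. Then
$$e^\xi(y_i^t)^\gamma=e^{\xi'}(\lambda^t)^\gamma,\qquad\text{where }\xi':=\xi+\gamma(\log y_i^t-\log\lambda^t)\in O.$$
The vector $(\lambda^t)^\gamma$ is adapted, so $s_i$ is chosen with conditional probability at least $1/|S_i|$. By independence and (A.2),
$$P_i(s_i\mid x^t)\gtrsim p(q_t^m)\qquad(s_i\in R_i^{m+1}).\tag{A.7}$$
By $(\mathrm H_m)$ and (A.4), $p(q_t^m)\gtrsim\epsilon_{m+1}$. Step 1 now gives $q_t^{m+1}\gtrsim\epsilon_{m+1}$.

Next let $k(s_i)=m$. We already know that $x_i^t(s_i)\gtrsim\epsilon_m$. If $m=0$, then $s_i$ is not justified on $S_{-i}$ and is never chosen, so its share is of order $1/t$. If $m\ge1$, then $s_i$ is not justified on some $E\in\mathcal E_i^m$ with $E\ne S_{-i}$. The error in (A.6) is $O(L_m)=o(L_{m-1})$. Thus, by (A.5), for large $t$,
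$$\min_E\log y_i^t-\max_{S_{-i}\setminus E}\log y_i^t\ge L_{m-1}/2 .$$
By Lemma 2(i), $s_i$ can be chosen only if $\gamma L_{m-1}\le2W$. Since $W\ge1$ has moments of all orders, (A.2) gives
$$P_i(s_i\mid x^t)\le\mathbb E\,F(2W/L_{m-1})\le D\,\mathbb E[(2W)^\kappa]\,\epsilon_m\lesssim\epsilon_m .$$
By Step 1, $x_i^t(s_i)\lesssim\epsilon_m$. This proves $(\mathrm H_{m+1})$.

*Step 3: persistence.* Choose $M$ with $R^M=R^\infty$. Put $q_t:=q_t^M$ and $\underline q_t:=\min_{\tau\le t}q_\tau$. Since $R^{M+1}=R^M$, the bound (A.7) applies to every strategy that enters the definition of $q_t$. With (A.1) and (A.4), it gives
$$q_t\gtrsim p(\underline q_t)\gtrsim\underline q_t^{1/2}.$$
If $\underline q_t\to0$, then $q_t=\underline q_t$ infinitely often, which contradicts this inequality. So $q_t$ persists, and (i) is proved.

*Step 4: c-strong belief.* The case $m=0$ is immediate, so let $m\ge1$. Under $\bigotimes_{j\ne i}x_j^t$, the complement of $R^m_{-i}$ has probability $\lesssim\epsilon_{m-1}$, while each element of $R^m_{-i}$ has probability $\gtrsim\epsilon_m^{|I|-1}$. The ratio vanishes by (A.3). Remark 1 gives (ii).

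*Step 5: the overlap record.* The order of a profile is now the largest of the orders of its components. Hence $\mathcal E_i^m=\{R^0_{-i},\dots,R^m_{-i}\}$, and $R_i^{m+1}$ consists of the strategies in $R_i^m$ that are justified on $R^m_{-i}$. By Lemma 1, every weight supported in $R^m_{-i}$ has a best reply in $R_i^m$. For such a weight, a strategy that is optimal within $R_i^m$ is therefore optimal within $S_i$. By Pearce's lemma, $R_i^{m+1}$ is the set of admissible strategies of the game restricted to $R^m$. Induction gives $R^m=S^m$. ∎

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b).

In $G_\eta$, let $r:=\nu(d)/\nu(\{c_1,c_2,c_3\})\in[0,\infty]$. Row's best replies are $a$ for $r\le1$, $b_1$ for $1\le r\le\beta$, and $b_2$ for $r\ge\beta$. Column's best replies are the $c_k$ for which the weight of $b_k$ is largest. From these descriptions, $G_\eta$ is regular, so (b) implies (c). They also give
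$$S^1=\{a,b_1,b_2\}\times\{c_1,c_2,c_3\},\qquad S^\infty=S^2=\{a\}\times\{c_1,c_2\}.$$

Assume (c), and fix an exact sample path that satisfies (A.1), which does not depend on (D). We drop player subscripts and write $\pi_k(t):=P(b_k\mid x^t)$ and $\pi:=\pi_1+\pi_2$. The strategies $b_3$ and $d$ are never chosen.

*Step 1: two estimates.* We show the following.

(E1) For every $K>0$, $\pi(t)\gtrsim F(K/\log t)$.

(E2) For every $\delta>0$ there is $K>0$ such that $\pi_2(t)\le F(K/\log t)+\delta\pi(t)$ for large $t$.

Let $\ell_t:=\log(\max_kx^t(c_k)/x^t(d))=\log t+O(1)$, and consider dates with $\frac12\log t\le\ell_t\le2\log t$. Row's perceived value of $\log r$ is
$$X=\xi(d)-\log\sum_ke^{\xi(c_k)}\big(x^t(c_k)/x^t(d)\big)^\gamma .$$
If $c^*$ is the most frequent of the $c_k$, then
$$\xi(d)-\max_k\xi(c_k)-\log3-\gamma\ell_t\ \le\ X\ \le\ \xi(d)-\xi(c^*)-\gamma\ell_t.\tag{A.8}$$
Put $g(w):=\Pr(X\ge w\mid\gamma)$. If $X\ge0$, then $b_1$ or $b_2$ is a best reply. Also, $b_2$ can be chosen only if $X\ge\log\beta-2\eta=1$. Hence
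$$\pi(t)\ge\tfrac14\mathbb E\,g(0),\qquad\pi_2(t)\le\mathbb E\,g(1).$$
By (A.8), $g(0)$ is bounded away from zero on the event $\gamma\log t\le K$. This gives (E1).

The variable $X$ is a concave function of $\xi$. Since marginals of log-concave functions are log-concave (Prékopa 1973), $\log g$ is concave. Put $\rho:=\gamma\ell_t$. By (A.8), $g(-\rho)\ge g_0$ for a constant $g_0>0$, and $g(0)\le e^{-\rho^2/(4\sigma^2)}$. For $\rho>0$, therefore,
$$\log\frac{g(1)}{g(0)}\le\frac{\log g(0)-\log g(-\rho)}{\rho}\le-\frac{\rho}{4\sigma^2}-\frac{\log g_0}{\rho}.$$
The right side tends to $-\infty$ with $\rho$. So there is $K$ such that $g(1)\le\delta g(0)/4$ whenever $\gamma\log t>K$. This gives (E2).

If $F(0)>0$, then (E1) and (A.1) show that $x^t(b_1)+x^t(b_2)$ persists, contrary to exactness. Thus $F(0)=0$.

*Step 2: balanced dates.* Column can choose $c_2$ only if
$$\gamma\log\frac{N^t(b_1)}{N^t(b_2)}\le\xi(b_2)-\xi(b_1)+2\eta .$$
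Since $\gamma>0$ almost surely, the probability of this event tends to zero as $N^t(b_1)/N^t(b_2)\to\infty$. Since $c_2$ persists, there is $\omega\in(0,1)$ with $\sum_{\tau<t}P(c_2\mid x^\tau)\ge3\omega t$ for large $t$. Choose $A$ such that $P(c_2\mid x^\tau)\le\omega$ whenever $N^\tau(b_1)>AN^\tau(b_2)$, and call $\tau$ **balanced** if $N^\tau(b_1)\le AN^\tau(b_2)$. For large $t$ the interval $[\omega t,t]$ contains a balanced date, because otherwise the sum would be at most $2\omega t+1$.

If $N^t(b_2)$ were bounded, then $N^t(b_1)$ would be bounded too. Column would then choose $c_3$ with probability bounded away from zero, contrary to exactness. So $\sum_t\pi_2(t)=\infty$. By (A.1), there is $A'$ such that, at all large balanced dates $\tau$,
$$\sum_{t<\tau}\pi(t)\le A'\sum_{t<\tau}\pi_2(t).$$

Take $K$ from (E2) with $\delta=1/(2A')$. Define the nonincreasing function $f$ by $f(w):=F(K/\log w)$ for $w>1$ and $f:=1$ on $[0,1]$. Along balanced dates we obtain
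$$\sum_{t<\tau}\pi(t)\lesssim\sum_{t<\tau}f(t).$$
In particular $\sum_tf(t)=\infty$. By (E1) with $9K$ in place of $K$, the left side is $\gtrsim\tau f(\tau^{1/9})$. The right side is at most $1+\tau^{1/2}+\tau f(\tau^{1/2})$. For every large real $w$ there is a balanced date in $[w^8,w^9]$. Thus there are $C$ and $w_0\ge2$, with $w_0^2\ge2C$, such that
$$f(w)\le C\big(w^{-4}+f(w^4)\big)\qquad(w\ge w_0).\tag{A.9}$$

*Step 3: doubling.* Call $w$ **thin** if $f(w)\le w^{-2}$. Suppose that $w\ge w_0$ and that $[w^2,w^4]$ contains a thin point. Then $f(w^4)\le w^{-4}$, and (A.9) shows that $w$ is thin.

Now let $w'$ be thin and $w_0\le w\le\sqrt{w'}$. Take the largest $n\ge0$ with $w^{2^{n+1}}\le w'$. The preceding observation shows successively that $w^{2^n},\dots,w^2,w$ are thin. If there were arbitrarily large thin points, every $w\ge w_0$ would thus be thin, contradicting $\sum_tf(t)=\infty$.

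For large $w$, therefore, $f(w)>w^{-2}\ge2Cw^{-4}$, and (A.9) gives $0<f(w)\le2Cf(w^4)$. This says that $0<F(4r)\le2CF(r)$ for all small $r>0$. For $r$ bounded away from zero, $F(r)$ is bounded away from zero, so the doubling inequality holds there too. This proves (D). ∎

The next two lemmas concern elimination only, and we claim no novelty for the ideas behind them. Lemma 3 is related to the generic equivalence between weak and conditional dominance (Shimoji 2004). Lemma 4 is a form of order independence (Marx and Swinkels 1997, Chen and Micali 2013). We prove the versions we need.

**Lemma 3.** *On a given tree, $G$ is generic for all utilities outside a closed set of Lebesgue measure zero.*

**Proof.** Fix $i$, $E$ and $s_i$. Let $J\subseteq\mathbb R^Z$ be the set of utilities $u_i$ for which $s_i$ is justified on $E$. It is a projection of a semi-algebraic set, hence semi-algebraic, so its boundary is closed and null (Bochnak et al. 1998, Chapter 2). Exclude these finitely many boundaries.

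If $u_i$ is interior to $J$, then $u_i-\delta1_{Z(s_i)}\in J$ for some $\delta>0$. Let $\nu$ justify $s_i$ on $E$ under these lowered utilities. Returning to $u_i$ raises the payoff of $s_i$ by $\delta\nu(E)$. It raises the payoff of $r_i$ by strictly less, unless $\zeta(r_i,s_{-i})\in Z(s_i)$ for all $s_{-i}\in E$. By (3.1), the latter means that $\zeta(r_i,s_{-i})=\zeta(s_i,s_{-i})$ on $E$. ∎

For nonempty product sets $Q'\subseteq Q\subseteq S$, write $Q\to Q'$ if, for every $i$, each weight with support contained in $Q_{-i}$ has a best reply in $Q_i'$. Write $Q\Rightarrow Q'$ if, in addition, every element of every $Q_i'$ is justified on $Q_{-i}$. A **cautious sequence** from $Q$ is a sequence $Q=Q^0\Rightarrow Q^1\Rightarrow\cdots$.

**Lemma 4.** *Let $G$ be generic.*

*(i) Any two cautious sequences from $Q$ induce the same paths at every step. Denote their limiting set of paths by $Z^*(Q)$.*

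*(ii) If $Q\to Q'$, then cautious sequences from $Q$ and from $Q'$ exist, and $Z^*(Q)=Z^*(Q')$.*

**Proof.** (i) Let $(Q^m)$ and $(\tilde Q^m)$ be the sequences. We show by induction that $\zeta(Q^m)=\zeta(\tilde Q^m)=:Y$, and that $Q_i^m$ and $\tilde Q_i^m$ have the same family of **traces** $Z(s_i)\cap Y$. This is clear for $m=0$, so assume it for $m$. By (3.1), the path of a profile in $Q^m$ or $\tilde Q^m$ is determined by its traces. Also by (3.1), the trace of $s_i\in Q_i^m$ is $\zeta(\{s_i\}\times Q^m_{-i})$.

Let $s_i\in Q_i^{m+1}$, and take $\nu$ from Definition 1(ii) with $E=Q^m_{-i}$. Replacing each co-player's strategy by one in $\tilde Q^m$ with the same trace turns $\nu$ into a weight $\tilde\nu$ supported in $\tilde Q^m_{-i}$. Choose $\tilde r_i\in\tilde Q_i^{m+1}\cap \mathrm{BR}_i(\tilde\nu)$. Let $r_i\in Q_i^m$ have the trace of $\tilde r_i$, and let $\tilde s_i\in\tilde Q_i^m$ have the trace of $s_i$. Then
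$$U_i(r_i,\nu)=U_i(\tilde r_i,\tilde\nu)\ge U_i(\tilde s_i,\tilde\nu)=U_i(s_i,\nu).$$
So $r_i\in \mathrm{BR}_i(\nu)$. By the choice of $\nu$, the strategies $s_i$, $r_i$ and $\tilde r_i$ have the same trace. By symmetry, $Q_i^{m+1}$ and $\tilde Q_i^{m+1}$ have the same traces on $Y$. Hence $Q^{m+1}$ and $\tilde Q^{m+1}$ induce the same subset of $Y$, and have the same traces on that subset.

(ii) Put $T^0:=Q$ and $T^1:=Q'$. Let $T_i^{n+2}$ consist of the strategies in $T_i^{n+1}$ that are justified on $T^n_{-i}$. Suppose that $T^n\to T^{n+1}$, and let $\nu$ be supported in $T^n_{-i}$. Some $s_i\in T_i^{n+1}$ is a best reply to $\nu+\delta1_{T^n_{-i}}$ along a sequence $\delta\downarrow0$. Then $s_i\in T_i^{n+2}\cap \mathrm{BR}_i(\nu)$. Thus $T^n\Rightarrow T^{n+2}$ and $T^{n+1}\to T^{n+2}$. By induction, the even and odd terms form cautious sequences from $Q$ and $Q'$. They have the same limit because $(T^n)$ decreases. ∎

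**Proof of Theorem 3.** By Theorem 1, the frequency of a path persists if the path belongs to $\zeta(R^\infty)$, and vanishes otherwise. By Lemma 1 and Step 5 of the proof of Theorem 1, $(S^m)$ is a cautious sequence. So $Z^*(S)=\zeta(S^\infty)$.

(i) For the product record, the smallest set in $\mathcal E_i^m$ is $R^m_{-i}$. By Lemma 1, $(R^m)$ is a cautious sequence. Lemma 4(i) gives $\zeta(R^m)=\zeta(S^m)$ for all $m$.

(ii) Each factor of the anonymous record has non-negative order, and for a profile in $R^m_{-i}$ all factors have order zero. The smallest set in $\mathcal E_i^m$ thus consists of the profiles whose factors all have order zero, and it contains $R^m_{-i}$. By Lemma 1, $R^m\to R^{m+1}$. By Lemma 4(ii),
$$\zeta(S^\infty)=Z^*(R^m)\subseteq\zeta(R^m)\qquad\text{for all }m.$$

Now assume perfect information and injective utilities. Choose $M$ with $R^M=R^\infty$, and suppose that $Y:=\zeta(R^M)$ has at least two elements. Let $h$ be a longest history at which two paths $z,z'\in Y$ diverge. Let $i$ be the player active at $h$, with $u_i(z)<u_i(z')$. Each of $z,z'$ is the only path in $Y$ that passes through $h$ with its action.

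Let $E$ be the smallest set in $\mathcal E_i^M$, and let $s_j$ be a component of a profile in $E$. Along any path that $s_j$ allows, the factors belonging to $j$ telescope to the total share of the strategies of $j$ that allow this path. That share therefore has order zero, so some strategy in $R_j^M$ allows the path. Consequently $\zeta(R_i^M\times E)\subseteq Y$.

Take $s_i,s_i'\in R_i^M$ that allow $z$ and $z'$, respectively. Let $r_i$ follow $s_i'$ from $h$ onward and $s_i$ elsewhere. Against every profile in the nonempty set $E\cap S_{-i}(h)$, the strategy $s_i$ yields $z$ and $r_i$ yields $z'$. Against all other profiles they yield the same path. So $s_i$ is not justified on $E$, which contradicts $R^{M+1}=R^M$. Hence $Y$ is a singleton, and $Y=Z^*(S)$.

This singleton is the backward induction path, as is known from Battigalli (1997). To see it directly, let $Q_i^n$ consist of the strategies that make the backward induction choice at every history they allow from which at most $n$ stages remain. Against $Q^n_{-i}$, switching to backward induction play wherever at most $n+1$ stages remain never lowers $i$'s payoff. Thus $S=Q^0\to Q^1\to\cdots$, and Lemma 4(ii) gives $Z^*(S)\subseteq\zeta(Q^n)$ for all $n$. For large $n$, the only path in $\zeta(Q^n)$ is the backward induction path. ∎

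**Proof of Theorem 4.** Now let $p(q):=q^\alpha$ and $\epsilon_m(t):=t^{-\alpha^m}$. Relation (A.1) still holds. For $m\ge1$ we have $\sum_{1\le\tau<t}\epsilon_m(\tau)\asymp t\epsilon_m(t)$, so bounds of order $\epsilon_m$ again pass from choice probabilities to shares. We prove $(\mathrm H_m)$ by induction, with $R^m=S^m$. The founders give $(\mathrm H_0)$.

Assume $(\mathrm H_m)$. Then $y_i^t\asymp\epsilon_l$ on $S^l_{-i}\setminus S^{l+1}_{-i}$ for $l<m$, and $y_i^t\ge q_t^m\gtrsim\epsilon_m$ on $S^m_{-i}$.

Let $s_i\in S_i^{m+1}$, and condition on a value $\theta\le q_t^m$. Define $\lambda$ to be $\min\{\epsilon_l,\theta\}$ on $S^l_{-i}\setminus S^{l+1}_{-i}$ for $l<m$, and $\theta$ on $S^m_{-i}$. This vector is adapted to $\mathcal E_i^m$, and $\log\min\{y_i^t,\theta\}-\log\lambda$ is bounded uniformly in $t$ and $\theta$. Let $O$ be the open set of Lemma 2(ii). Its translates by vectors from a bounded set have Gaussian probability bounded away from zero. Hence
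$$P_i(s_i\mid x^t)\gtrsim\Pr(\theta\le q_t^m)=p(q_t^m).$$
This is (A.7), and it gives $q_t^{m+1}\gtrsim\epsilon_{m+1}$.

Let $s_i\in S_i^m\setminus S_i^{m+1}$. If $m=0$, it is never chosen. If $m\ge1$, apply Lemma 2(i) with $E=S^m_{-i}$. For suitable constants $c,C>0$, the strategy can be chosen only if $\min\{c\epsilon_m,\theta\}\le Ce^W\epsilon_{m-1}$, that is, only if
$$\theta\le Ce^W\epsilon_{m-1}\qquad\text{or}\qquad e^W\ge(c/C)\,\epsilon_{m-1}^{\alpha-1}.$$
All moments of $e^W$ are finite. The first event therefore has probability $\lesssim\epsilon_{m-1}^\alpha=\epsilon_m$. So does the second, by Markov's inequality with exponent $\alpha/(1-\alpha)$. This proves $(\mathrm H_{m+1})$.

Finally, the argument in Step 3 of the proof of Theorem 1 gives $q_t\gtrsim\underline q_t^{\alpha}$. Since $\alpha<1$, $q_t$ persists. ∎

**Proof of Proposition 1.** Given $\gamma$, a choice probability is the Gaussian average of a bounded measurable function of $\xi+\gamma\log y_i$. So $P$ is continuous at full-support shares. The map $x\mapsto(1-1/t)P(x)+\bar x/t$ sends the compact convex set of shares with $x\ge\bar x/t$ into itself, and Brouwer's theorem gives a solution.

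Any sequence of solutions satisfies $x_i^t(s_i)\asymp1/t+P_i(s_i\mid x^t)$. This relation takes the place of (A.1) in the proof of Theorem 1. It gives $(\mathrm H_0)$, and it transfers bounds of order $\epsilon_m$ from choice probabilities to shares, because $1/t\lesssim\epsilon_m$. Steps 2 and 4 are then unchanged. In Step 3, (A.7) and (A.4) give directly $q_t\gtrsim q_t^{1/2}$, so $q_t$ persists. ∎
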